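# State Synchronization of Discrete-time Multi-agent Systems under Unknown Time-varying Communication Delays: Scale-free Protocols and Exact Solvability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scale-free state synchronization of identical discrete-time linear agents whose outputs must be regulated to a constant. The agents receive relative outputs and protocol variables over one fixed directed graph, with the same delays on both signals. Liu, Nojavanzadeh, Saberi and Stoorvogel solved this problem for constant delays, when the agents are stabilizable, detectable and at most weakly unstable and the reference is an equilibrium output. Under the same hypotheses we give a linear time-varying protocol that tolerates unknown, time-varying and unbounded delays, provided old data eventually stop arriving. Its memory grows without bound, but arbitrarily slowly. We also give necessary and sufficient conditions, for any number of inputs and outputs, under which a time-invariant protocol of the original form tolerates time-varying delays. For single-output agents satisfying the hypotheses above, this is possible exactly when all eigenvalues on the unit circle are roots of unity and are simple, except that 1 may be double.

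## 1 Introduction

Synchronization of a multi-agent system (MAS) rests on data that agents receive from their neighbors, and these data arrive late. A protocol is called scale-free if it is designed from the agent model alone, with no knowledge of the graph or the number of agents.

Unknown communication delays distort non-constant agreement trajectories [4]. Two formulations avoid this difficulty.

1. The outputs are regulated to a constant [1, 2].
2. The agents follow time-shifted copies of one trajectory [3].

We use the first. The closest work is that of Liu, Nojavanzadeh, Saberi and Stoorvogel [1]. For stabilizable, detectable and at most weakly unstable agents, they give a scale-free protocol for arbitrary *constant* delays, and they identify the admissible references. Their observer uses the fact that a delayed trajectory of an agent is again a trajectory. This fails as soon as the delay varies.

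Time-varying delays are treated for linear agents in [5, 6, 7]. More recent papers estimate the delays [8], predict across known constant delays on acyclic graphs [9], or compose first-order protocols for chains of integrators, allowing delays in the outermost factor [10]. These works use other information patterns. To our knowledge, none determines which agent models admit a scale-free protocol when the delays vary.

The contributions of this paper are as follows.

- Under the hypotheses of [1], a scale-free linear protocol with slowly growing memory achieves synchronization for all delays with $k-\kappa_{ij}(k)\to\infty$ (Theorem 1). It needs no delay bound, time stamps or common time origin.
- For the time-invariant protocol class of [1], we find exact solvability conditions in three cases: bounded delays, possibly unbounded delays, and internally stable protocols (Theorem 2).
- The obstruction in this class is arithmetic. With one output, an oscillator whose frequency is a rational multiple of $\pi$ can be synchronized under time-varying delays, and one whose frequency is an irrational multiple cannot. The double integrator can be synchronized, though not with internal stability. The triple integrator cannot.

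Several tools are borrowed. The exchange of protocol variables appears in [11], and our precompensator is a variant of the one in [1]. Lemma 1 is the weighted maximum norm argument for asynchronous iterations [12, 13]. The role of $\ell_1$ norms under time-varying perturbations is known from [14]. The seminorms in Lemma 6 are a version of Protasov's invariant norms [15].

### Notations and preliminaries

We write $\rho(\cdot)$ for the spectral radius, $z$ for the shift $(zv)(k)=v(k+1)$, and $\Delta=z-1$.

A graph on $\{1,\dots,N\}$ has weights $a_{ij}\ge0$ with $a_{ii}=0$. There is an edge from $j$ to $i$ when $a_{ij}>0$, and $d_{in}(i)=\sum_ja_{ij}$. For a nonempty root set $\mathscr C$, let $\mathbb G^N_{\mathscr C}$ be the set of graphs in which every node can be reached from $\mathscr C$. Put $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise. As in [1], define $\bar D=[\bar d_{ij}]$ by
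$$\bar d_{ii}=\frac{2-\iota_i}{2+d_{in}(i)},\qquad \bar d_{ij}=\frac{a_{ij}}{2+d_{in}(i)}\quad(j\ne i).$$
This matrix is substochastic, with row sums below one at the roots. Hence $\rho(\bar D)<1$ for every graph in $\mathbb G^N_{\mathscr C}$.

## 2 Problem Formulation

The agents are
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{1}$$
with $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^p$. For a constant reference $y_r$, let $e_i=y_i-y_r$.

**Assumption 1.** $\rho(A)\le1$, that is, the agents are at most weakly unstable.

The delays are integers $\kappa_{ij}(k)\ge0$ with $\kappa_{ii}=0$. We consider two classes:

- $\mathbb K_b$: each $\kappa_{ij}(\cdot)$ is bounded, by an unknown bound.
- $\mathbb K_\infty$: $k-\kappa_{ij}(k)\to\infty$ for all $i,j$.

Neither class restricts the rate of variation, so packets may be repeated, lost or reordered. Define
$$(\mathcal Dv)_i(k)=\sum_{j=1}^N\bar d_{ij}\,v_j(k-\kappa_{ij}(k)).$$
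Each agent transmits a protocol variable $\xi_i$, and agent $i$ has access only to
$$\bar\zeta_i=e_i-(\mathcal De)_i,\qquad \hat\zeta_i=\xi_i-(\mathcal D\xi)_i.\tag{2}$$
For constant delays these are the signals of [1]. An initial condition consists of arbitrary agent and protocol states at the times $k\le0$.

**Problem 1.** Let a subspace $\mathscr Y\subseteq\mathbb R^p$ and a class $\mathbb K\in\{\mathbb K_b,\mathbb K_\infty\}$ be given. Using only $(A,B,C)$ and $\mathscr Y$, find a linear protocol that computes $u_i(k)$ and $\xi_i(k)$ from the values of (2) before time $k$ and achieves

(i) $y_i(k)\to y_r$ for all $i$,

(ii) $x_i(k)-x_j(k)\to0$ for all $i,j$.

This must hold for every $N$ and $\mathscr C$, every graph in $\mathbb G^N_{\mathscr C}$, all delays in $\mathbb K$, every $y_r\in\mathscr Y$ and every initial condition.

A protocol is *time-invariant* if it has the form used in [1],
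$$x_{c,i}(k+1)=A_cx_{c,i}(k)+B_{c1}\bar\zeta_i(k)+B_{c2}\hat\zeta_i(k),\quad u_i=F_cx_{c,i},\quad \xi_i=H_cx_{c,i},\tag{3}$$
where $x_{c,i}$ and $\xi_i$ may have any finite dimension. It is *internally stable* if, for $y_r=0$, all agent and protocol states tend to zero in all the networks above.

The set of equilibrium outputs is
$$\mathscr Y_r=\{Cx:\ Ax+Bu=x\text{ for some }u\}.$$

## 3 Main Results

Subsection 3.1 extends the sufficiency result of [1] to $\mathbb K_\infty$ with no further hypothesis on the agents. Subsection 3.2 determines when a protocol of the form (3) is enough.

Let $X_+\subseteq\mathbb C^n$ be the sum of the generalized eigenspaces of $A$ for eigenvalues of modulus at least one. Since $A$ is invertible on $X_+$, we can define the space of undamped output motions
$$\mathcal M=\{(CA^kx)_{k\in\mathbb Z}:\ x\in X_+\}.$$

Both designs use the following observation. Suppose that a polynomial matrix $\mathcal P(z^{-1})$ annihilates $\mathcal M$. Then, for $k>\deg\mathcal P$, only stable modes survive in the free response and the impulse response of $\mathcal Py_i$. So $\mathcal P(z^{-1})C(zI-A)^{-1}B$ has a strictly proper, Schur stable realization. Let $g_i$ be the output of this realization driven by $u_i$; we call it the *input filter* of $\mathcal P$. For every input and initial state,
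$$\mathcal P(z^{-1})e_i-g_i\to-\mathcal P(1)y_r\quad\text{exponentially}.\tag{4}$$

### 3.1 Solvability condition and protocol design for at most weakly unstable agents

Let $(A,B)$ be stabilizable and $(A,C)$ detectable, and let Assumption 1 hold.

**Step I: precompensator and local regulator.** Choose $\Pi,\Gamma$ with $A\Pi+B\Gamma=\Pi$ such that the columns of $C\Pi$ are a basis of a complement of $C\ker(A-I)$ in $\mathscr Y_r$. Set
$$p_i(k+1)=p_i(k)+\begin{pmatrix}0&I\end{pmatrix}v_i(k),\qquad u_i=\Gamma p_i+\begin{pmatrix}I&0\end{pmatrix}v_i.\tag{5}$$
The compensated agent has state $\bar x_i=(x_i,p_i)$ and matrices
$$\bar A=\begin{pmatrix}A&B\Gamma\\0&I\end{pmatrix},\quad \bar B=\begin{pmatrix}B&0\\0&I\end{pmatrix},\quad \bar C=\begin{pmatrix}C&0\end{pmatrix}.$$
Stabilizability is inherited from $(A,B)$, and so is detectability at eigenvalues other than 1. At 1, suppose $Ax+B\Gamma p'=x$ and $Cx=0$. Then $x-\Pi p'\in\ker(A-I)$, so $C\Pi p'\in C\ker(A-I)$. This gives $p'=0$ and then $x=0$.

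Choose $K,F$ with $\bar A-\bar BK$ and $\bar A-F\bar C$ Schur stable, and set
$$\chi_i(k+1)=\bar A\chi_i(k)+\bar Bv_i(k)+F\big(\hat e_i(k)-\bar C\chi_i(k)\big),\qquad v_i=-K\chi_i.\tag{6}$$
Here $\hat e_i$ is an estimate of $e_i$, to be supplied by Step II.

**Step II: collaborative predictor.** Let $\varpi(s)=(1-s)\prod_\lambda(1-\lambda s)$, where $\lambda$ runs over the eigenvalues of $A$ on the unit circle, with multiplicity. Let $g_i$ be the input filter of $\varpi(z^{-1})I$.

For $L\ge\deg\varpi$, let $t_L(s)=\sum_{l=1}^Lt_{L,l}s^l$ be a real solution of the linear program
$$\gamma_L=\min\Big\{\sum_{l=1}^L|t_{L,l}|:\ \varpi\text{ divides }1-t_L\Big\}.$$
Write $(1-t_L)/\varpi=\sum_{l=0}^Lr_{L,l}s^l$.

Each agent chooses any integer sequence $L_i(k)\to\infty$ with $\deg\varpi\le L_i(k)\le\deg\varpi+k/2$. With $L=L_i(k)$, it computes
$$\hat e_i(k)=\xi_i(k)=\sum_{l=1}^{L}t_{L,l}\,(\xi_i+\bar\zeta_i-\hat\zeta_i)(k-l)+\sum_{l=0}^{L}r_{L,l}\,g_i(k-l).\tag{7}$$

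**Theorem 1.** *Let $(A,B)$ be stabilizable and $(A,C)$ detectable, and let Assumption 1 hold. Then protocol (5)–(7) solves Problem 1 for $\mathscr Y=\mathscr Y_r$ and $\mathbb K=\mathbb K_\infty$.*

The proof uses three lemmas.

**Lemma 1.** *Let the delays be in $\mathbb K_\infty$. Suppose that, for all large $k$,*
$$\varepsilon_i(k)=\sum_{l=1}^{L_i(k)}c_{i,l}(k)(\mathcal D\varepsilon)_i(k-l)+d_i(k),\qquad\sum_l|c_{i,l}(k)|\le\gamma,$$
*where $\gamma\rho(\bar D)<1$ and $k-L_i(k)\to\infty$. If $d\to0$, then $\varepsilon\to0$. If also the delays and the $L_i$ are bounded and $d$ decays exponentially, then $\varepsilon$ decays exponentially.*

*Proof.* Choose $\beta>\rho(\bar D)$ with $\gamma\beta<1$. The vector $\pi=\sum_{l\ge0}\beta^{-l}\bar D^l\mathbf 1$ satisfies $\pi\ge\mathbf1$ and $\bar D\pi\le\beta\pi$. So $M(k)=\max_i\|\varepsilon_i(k)\|/\pi_i$ obeys
$$M(k)\le\gamma\beta\max_{r(k)\le t<k}M(t)+\max_i\|d_i(k)\|$$
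for some $r(k)\to\infty$. Hence $M$ is bounded and $\limsup M\le\gamma\beta\limsup M$, which gives $M\to0$. If $k-r(k)$ is bounded, apply the same argument to $\theta^kM(k)$ with $\theta>1$ close to 1. ∎

**Lemma 2.** *$\gamma_L$ is nonincreasing and tends to 1.*

*Proof.* Let $\mathcal N$ be the finite-dimensional space of real two-sided sequences annihilated by $\varpi(z^{-1})$. The constraint on $t_L$ says that $m(0)=\sum_lt_{L,l}m(-l)$ for all $m\in\mathcal N$. By the Hahn–Banach theorem,
$$\gamma_L=\max\{|m(0)|:\ m\in\mathcal N,\ |m(-l)|\le1\text{ for }1\le l\le L\}.$$
The constraint sets are compact, decrease with $L$, and contain the constant sequence 1. So $\gamma_L$ decreases to $|m(0)|\ge1$ for some $m\in\mathcal N$ with $\sup_{l\ge1}|m(-l)|\le1$.

The roots of $\varpi$ lie on the unit circle and $m$ is bounded on a half-line, so $m$ is a trigonometric polynomial. Then $m(-l)\to m(0)$ along a sequence of lags $l\to\infty$, and $|m(0)|\le1$. ∎

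**Lemma 3.** *Let $y_r\in\mathscr Y_r$, and use (5)–(6). If $\hat e_i-e_i\to0$ for all $i$, then (i) and (ii) hold. If $\hat e_i-e_i$ decays exponentially, the convergence is exponential.*

*Proof.* Write $y_r=Cx_0+C\Pi p_0$ with $Ax_0=x_0$, and put $\bar x_r=(x_0+\Pi p_0,p_0)$. Then $\bar A\bar x_r=\bar x_r$ and $\bar C\bar x_r=y_r$. So $(\bar x_i-\bar x_r,\chi_i)$ is the state of a Schur stable system driven by $\hat e_i-e_i$. Thus every $\bar x_i$ tends to $\bar x_r$. ∎

*Proof of Theorem 1.* Put $\varepsilon_i=e_i-\xi_i$. By (2), $\xi_i+\bar\zeta_i-\hat\zeta_i=e_i-(\mathcal D\varepsilon)_i$. Subtract (7) from the identity
$$e_i(k)=\sum_lt_{L,l}e_i(k-l)+\sum_lr_{L,l}\big(\varpi(z^{-1})e_i\big)(k-l).$$
This gives
$$\varepsilon_i(k)=\sum_lt_{L,l}(\mathcal D\varepsilon)_i(k-l)+\sum_lr_{L,l}\big(\varpi(z^{-1})e_i-g_i\big)(k-l).$$
The Taylor coefficients of $1/\varpi$ grow polynomially and $\gamma_L$ is bounded. So $|r_{L,l}|$ is bounded by a polynomial in $l$, uniformly in $L$. Since $\varpi(1)=0$ and $L\le\deg\varpi+k/2$, (4) shows that the last sum tends to zero.

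By Lemma 2, $\gamma_L\rho(\bar D)<1$ for large $L$. Lemma 1 gives $\varepsilon\to0$, and Lemma 3 completes the proof. ∎

**Remark 1.** With $L$ fixed, the same proof gives a time-invariant protocol for all graphs with $\gamma_L\rho(\bar D)<1$. The obstruction found below therefore appears only when one time-invariant protocol must serve all graphs.

### 3.2 Necessary and sufficient solvability conditions and design of time-invariant protocols

Assumption 1 is not imposed in this subsection. Let $\mathcal M_{\mathscr Y}$ be the complex span of $\mathcal M$ and the constant sequences with values in $\mathscr Y$. A *family* is a subspace $V\subseteq\mathcal M_{\mathscr Y}$ with $zV=V$. For a row $f\in\mathbb C^{1\times p}$, write $fV=\{fm:m\in V\}$.

A space of scalar sequences is *phase-periodic* if there are an integer $q\ge1$ and a number $\mu$ with $|\mu|=1$ such that $s(k+q)=\mu s(k)$ for all its members $s$ and all $k$. The zero space is phase-periodic. We use three conditions.

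- **(C1)** For every nonzero family $V\subseteq\mathcal M_{\mathscr Y}$ there is $f$ such that $fV\neq0$ and $f\Delta V$ is phase-periodic.
- **(C2)** For every nonzero family $V\subseteq\Delta\mathcal M$ there is $f$ such that $fV\ne0$ and $fV$ is phase-periodic.
- **(C3)** For every nonzero family $V\subseteq\mathcal M$ there is $f$ such that $fV\ne0$ and $fV$ is phase-periodic.

We have (C3)⇒(C2)⇒(C1); for the second implication, apply (C2) to $\Delta V$ when it is nonzero. If $(A,C)$ is detectable, (C1) implies Assumption 1, as one sees from the family generated by an eigenvector.

For the design, let $(A,B)$ be stabilizable and $(A,C)$ detectable, and let one of the three conditions hold.

**Step I.** Use (5)–(6).

**Step II: triangular estimator.** Let $V_0$ be $\mathcal M_{\mathscr Y}$, $\Delta\mathcal M$ or $\mathcal M$ in case (C1), (C2) or (C3), respectively. While $V_{j-1}\ne0$, let $f_j,q_j,\mu_j$ be given by the condition for $V_{j-1}$, and put
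$$V_j=\{m\in V_{j-1}:\ f_jm\equiv0\}.\tag{8}$$
The row $f_j$ is independent of its predecessors, because they vanish on $V_{j-1}$ and it does not. So the chain reaches zero in at most $p$ steps. Complete the rows to a basis $f_1,\dots,f_p$, with $q_j=\mu_j=1$ and $V_j=0$ for the added rows.

Let $\vartheta=1-z^{-1}$ in cases (C1) and (C2), and $\vartheta=1$ in case (C3). There are polynomials $R_{jh}$ such that
$$\mathcal P_j(z^{-1})=\vartheta\,(1-\mu_jz^{-q_j})f_j-\sum_{h<j}R_{jh}(z^{-1})f_h\tag{9}$$
annihilates $\mathcal M$ and has the following properties:

- In cases (C1) and (C2), $\mathcal P_j(1)\mathscr Y=0$.
- In case (C2), $R_{jh}(1)=0$.

To see this in cases (C1) and (C3), consider the functional $m\mapsto[\vartheta(1-\mu_jz^{-q_j})f_jm](0)$ on $V_0$. It vanishes on $V_{j-1}$. By the Cayley–Hamilton theorem, $V_{j-1}$ is the common kernel of the functionals $m\mapsto f_hm(-l)$ with $h<j$ and $0\le l<\dim V_0$. So the functional is a linear combination of these, and shift invariance shows that the resulting $\mathcal P_j$ annihilates $V_0$. In case (C2), apply the same argument on $\Delta\mathcal M$ without the factor $\vartheta$, and multiply the result by $1-z^{-1}$.

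Let $g_i^j$ be the input filter of $\mathcal P_j$. For $j=1,\dots,p$, agent $i$ runs
$$\begin{aligned}
\vartheta\, b_i^j&=\textstyle\sum_{h<j}R_{jh}(z^{-1})\hat e_i^h+g_i^j,\\
\alpha_i^j(k)&=\mu_j\big(\alpha_i^j+f_j\bar\zeta_i-\hat\zeta_i[\alpha^j]\big)(k-q_j)+b_i^j(k),\\
\eta_i^j(k+1)&=\eta_i^j(k)+f_j\bar\zeta_i(k)-\hat\zeta_i[\hat e^j](k),\\
\hat e_i^j&=\alpha_i^j+\eta_i^j .
\end{aligned}\tag{10}$$
The message $\xi_i$ consists of the real and imaginary parts of all $\alpha_i^j$ and $\hat e_i^j$. The symbol $\hat\zeta_i[v]=v_i-(\mathcal Dv)_i$ denotes the corresponding part of $\hat\zeta_i$. The estimate $\hat e_i$ used in (6) is the real part of the solution $e$ of $f_je=\hat e_i^j$, $j=1,\dots,p$.

All these signals at time $k$ depend only on measurements before $k$. Hence the protocol, realized with shift registers, has the form (3).

**Theorem 2.** *If a time-invariant protocol solves Problem 1, then $(A,B)$ is stabilizable, $(A,C)$ is detectable and $\mathscr Y\subseteq\mathscr Y_r$. When these three properties hold, Problem 1 is solvable*

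*(a) for $\mathbb K_b$, by a time-invariant protocol, **if and only if** (C1) holds;*

*(b) for $\mathbb K_\infty$, by a time-invariant protocol, **if and only if** (C2) holds;*

*(c) for either class, by an internally stable time-invariant protocol, **if and only if** (C3) holds.*

*In each case (5), (6), (10) is a solution, and it converges exponentially when the delays are bounded. The necessity statements hold even if only graphs with unit weights are admitted.*

**Corollary 1.** *Let $(A,C)$ be detectable.*

1. *If $p=1$, then (C1) and (C2) are each equivalent to $(A-I)(A^q-I)=0$ on $X_+$ for some $q\ge1$. Condition (C3) is equivalent to $A^q=I$ on $X_+$ for some $q\ge1$.*
2. *Under Assumption 1, (C3) holds if $C$ is injective on $X_+$, and (C2) holds if $C$ is injective on $(A-I)X_+$.*

*Proof.* For $p=1$, each condition says that $\Delta\mathcal M$, respectively $\mathcal M$, is phase-periodic. These spaces are closed under conjugation, so we may take $\mu=\pm1$, and doubling $q$ gives $\mu=1$. Detectability turns this into the stated matrix identity.

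For the second part, a nonzero family is generated by an $A$-invariant subspace on which $C$ is injective. A left eigenvector of $A$ on that subspace has the form $fC$, and this $f$ works with $q=1$. ∎

**Remark 2.** Each condition is a finite test. It holds exactly when the chain (8) can be continued to zero. Indeed, given $V\neq0$, take the first $f_j$ with $f_jV\ne0$ and note that $V\subseteq V_{j-1}$.

Moreover, a shift-invariant phase-periodic space is spanned by sequences $\lambda^k$ whose bases have roots of unity as ratios. So one may fix $q$ as the least common multiple of the orders of those ratios of unit-circle eigenvalues of $A$ that are roots of unity. Then $\mu$ is one of the numbers $\lambda^q$, and finding $f$ is a linear problem.

Necessity in Theorem 2 requires four lemmas. In all of them, a protocol (3) that solves Problem 1 for the class $\mathbb K$ is fixed. By linearity, we may use complex initial conditions and references.

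**Lemma 4.** *$(A,B)$ is stabilizable, $(A,C)$ is detectable and $\mathscr Y\subseteq\mathscr Y_r$.*

*Proof.* Take two roots with no edges. An uncontrollable or unobservable mode of modulus at least one, placed in $x_1(0)-x_2(0)$, contradicts (ii).

Next, start agent 2 and its protocol in the state that agent 1 and its protocol reach at time 1. Then (ii) gives $(A-I)x_1(k)+Bu_1(k)\to0$, and (i) gives $Cx_1(k)\to y_r$. The image of $(x,u)\mapsto((A-I)x+Bu,Cx)$ is closed, so it contains $(0,y_r)$. ∎

We now write the closed loop in local form. Put $s_i=(x_i,y_r,x_{c,i})$ and $w_i=(e_i,\xi_i)=\mathsf Cs_i$. Define
$$\mathsf A_0(x,y_r,x_c)=(Ax+BF_cx_c,\ y_r,\ A_cx_c),\qquad \mathsf B(e,\xi)=-(0,\,0,\,B_{c1}e+B_{c2}\xi),$$
and $\mathsf A=\mathsf A_0-\mathsf{BC}$. Then
$$s_i(k+1)=\mathsf As_i(k)+\mathsf B(\mathcal Dw)_i(k).$$
Let $T_l=\mathsf C\mathsf A^{l-1}\mathsf B$ for $l\ge1$, and $T_l=0$ for $l\le0$. These maps act on $\operatorname{Im}\mathsf C$, which equals $\operatorname{Im}C\times\operatorname{Im}H_c$ by Lemma 4.

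A *node signal* is any $w_i$ that occurs in an admissible network with unit weights. A *reading map* is a map $\tau(k)=k-\kappa(k)$ with $\kappa$ in the class $\mathbb K$. We use two network constructions.

*Complete graph.* Take $N$ roots joined by all edges, so that $\bar d_{ij}=1/(N+1)$ for all $i,j$. With equal initial conditions and the same reading map on all edges, every node follows
$$s(k+1)=\Big(\mathsf A+\tfrac1{N+1}\mathsf{BC}\Big)s(k)+\tfrac{N-1}{N+1}\mathsf Bw(\tau(k)).\tag{11}$$

*Probe.* To any network add two roots $a,b$, joined in both directions without delay. Let $a$ read a node $i$ through $\tau$, and let $b$ read a node $i'$ through $\tau'$. The old nodes are unaffected, and all nonzero entries in the two new rows of $\bar D$ equal $1/4$. Therefore
$$w_a(k)-w_b(k)=\mathsf C\mathsf A^ks+\tfrac14\sum_{t=0}^{k-1}T_{k-t}\big(w_i(\tau(t))-w_{i'}(\tau'(t))\big).\tag{12}$$
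Here $s=s_a(0)-s_b(0)$ is an arbitrary state with zero reference component.

Problem 1 does not ask the messages to converge. The next lemma discards the part of them that may behave badly.

**Lemma 5.** *There is a subspace $U\subseteq\{0\}\times\operatorname{Im}H_c$, invariant under all $T_l$, with the following property. In $W=\operatorname{Im}\mathsf C/U$, every node signal satisfies $\Delta w(k)\to0$. If $\mathbb K=\mathbb K_\infty$, every node signal converges in $W$.*

*Proof.* Let $Z$ be the space of linear functionals $\varphi$ such that $\varphi\big(w(k)-w(\tau(k))\big)\to0$ for all node signals $w$ and reading maps $\tau$. Let $U$ be their common kernel. By (i), $Z$ contains the coordinates of $e$, so $U\subseteq\{0\}\times\operatorname{Im}H_c$.

The choice $\tau(k)=k-1$ gives $\Delta w\to0$ in $W$. For $\mathbb K_\infty$, the freedom in $\tau$ gives the Cauchy property. It remains to show that $\varphi T_l\in Z$ for $\varphi\in Z$.

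Fix $w$ and $\tau$, and put $\delta(t)=w(t)-w(\tau(t))$ and $G_l=\varphi(T_l-T_{l-1})$. For a set $E$ of times, let $\tau_E$ equal $\tau$ on $E$ and the identity elsewhere. Use (12) with $s=0$, letting $a$ and $b$ read $w$ through the identity and $\tau_E$. Taking increments gives
$$\sum_{t\in E}G_{k-t}\,\delta(t)\to0\quad(k\to\infty)\qquad\text{for every }E.\tag{13}$$

Suppose that $|G_l\delta(t)|\ge2\epsilon>0$ for a fixed $l\ge1$ and infinitely many $t$. By (13) for finite sets, we can choose such times $t_1<t_2<\cdots$ with
$$t_{r+1}\ge t_r+l,\qquad\Big|\sum_{j<r}G_{t_r+l-t_j}\delta(t_j)\Big|\le\epsilon.$$
For $E=\{t_1,t_2,\dots\}$, the sum in (13) has modulus at least $\epsilon$ at every $k=t_r+l$. This is a contradiction. So each $G_l$ lies in $Z$, and so does $\varphi T_l=G_1+\dots+G_l$. ∎

From now on, all signals and all $T_l$ are taken in $W$. The map $Jy=(y,0)+U$ is injective. For a nonzero family $V$, let $W_V\ne0$ be the smallest subspace of $W$ that is invariant under all $T_l$ and contains $Jm(0)$ for all $m\in V$.

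**Lemma 6.** *There is a seminorm $\nu$ on $W_V$ such that*
$$\sum_{l\ge1}\nu(T_lv)\le\nu(v)\qquad(v\in W_V),\tag{14}$$
*and $\Phi(m):=\nu(Jm(0))$ is not identically zero on $V$.*

*Proof.* Fix $N\ge2$. Put $S_0=I$ and, for $l\ge1$,
$$S_l=\tfrac{N-1}{N+1}\,\mathsf C\big(\mathsf A+\tfrac1{N+1}\mathsf{BC}\big)^{l-1}\mathsf B.$$
Expanding the power shows that $S_l$ is a linear combination of products of the $T_j$, so it acts on $W_V$. For each $l\geq1$, $S_l\to T_l$ as $N\to\infty$.

Fix a basis of $W_V$, and let $\mathcal K$ be the set of seminorms whose values on this basis sum to one. This set is convex, and it is compact by the Arzelà–Ascoli theorem. The map $\nu\mapsto\sum_{l=0}^N\nu\circ S_l$, followed by normalization, is a continuous self-map of $\mathcal K$. Schauder's theorem gives $\nu_N\in\mathcal K$ and $\sigma\ge1$ with
$$\sum_{l=0}^N\nu_N(S_lv)=\sigma\,\nu_N(v).\tag{15}$$

We show that $\sigma\le2$. Suppose $\sigma>2$. In (11), take $y_r=0$, $s(0)=0$, and $w(-1)\in W_V$ with $\nu_N(w(-1))>0$. Then
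$$w(k)=\sum_{l=1}^kS_l\,w(\tau(k-l))\in W_V\qquad(k\ge0),$$
provided $\tau\ge-1$. We construct a reading map with bounded delay that violates Lemma 5.

*One block.* Suppose $\tau$ has been chosen at all times before $t$, and fix $t_0$ with $-1\le t_0<t$. All further choices satisfy $t_0\le\tau(k)\le k$. For a real-linear functional $\psi:W_V\to\mathbb R$, let $\Omega_t(\psi)$ be the length of the smallest interval containing $\psi w(k)$ for $t_0\le k\le t$. It is nondecreasing in $t$.

Choose $\tau(t),\dots,\tau(t+N-1)$ in $[t_0,t]$. Then $w(t+N)$ equals $\sum_{l=1}^NS_lw(\tau(t+N-l))$ plus a term fixed by earlier choices. So the largest and smallest attainable values of $\psi w(t+N)$ differ by $\sum_{l=1}^N\Omega_t(\psi S_l)$.

Measure from the bottom of the old interval up to the largest value, and from the smallest value up to the top of the old interval. These two signed distances add up to $\sum_{l=0}^N\Omega_t(\psi S_l)$. One of the two choices therefore gives
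$$\Omega_{t+N}(\psi)\ge\tfrac12\sum_{l=0}^N\Omega_t(\psi S_l).$$

*Iteration.* Let $M_0=0$ and $M_r=(N+1)M_{r-1}+N$. For each $\psi$, we can continue $\tau$ so that
$$\Omega_{t+M_r}(\psi)\ge2^{-r}\sum_{l_1,\dots,l_r=0}^N\Omega_t(\psi S_{l_1}\cdots S_{l_r}).\tag{16}$$
For the induction step, apply the case $r-1$ to $\psi S_0,\dots,\psi S_N$ in turn, and then add one block.

Choose real functionals $\psi_1,\dots,\psi_d$ and a constant $c$ with $\nu_N(v)\le\sum_j|\psi_jv|$ and $|\psi_jv|\le c\,\nu_N(v)$. For a time interval $I$, let $\operatorname{diam}I$ be the $\nu_N$-diameter of $\{w(k):k\in I\}$. Let $\delta$ be a difference of two values of $w$ that attains $\operatorname{diam}[t_0,t]$. Apply (16) to $\psi_1,\dots,\psi_d$ in turn. By (15),
$$dc\operatorname{diam}[t_0,t+dM_r]\ \ge\ 2^{-r}\sum_{l_1,\dots,l_r}\nu_N(S_{l_1}\cdots S_{l_r}\delta)=(\sigma/2)^r\operatorname{diam}[t_0,t].$$

*Moving the window.* Fix $r\ge1$ with $(\sigma/2)^r\ge3dc$, and put $M=dM_r$. The intervals $[t_0,t]$ and $[t,t+M]$ share a point, so the triangle inequality gives
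$$\operatorname{diam}[t,t+M]\ge2\operatorname{diam}[t_0,t].$$
Start with $[t_0,t]=[-1,0]$, and repeat the construction with $[t,t+M]$ in place of $[t_0,t]$. All delays are at most $2M$, while the diameters of successive windows of length $M$ grow geometrically. This contradicts $\Delta w\to0$.

Thus $\sum_{l=1}^N\nu_N(S_lv)\le\nu_N(v)$. Let $\nu\in\mathcal K$ be a limit point of $\nu_N$ as $N\to\infty$. Passing to the limit in each partial sum gives (14).

By (14), $\ker\nu$ is invariant under all $T_l$. It is a proper subspace of $W_V$, so by minimality it cannot contain all the vectors $Jm(0)$. ∎

For $m\in\mathcal M_{\mathscr Y}$ and $k\ge0$, define
$$\omega_m(k)=Jm(k)-\sum_{l=1}^kT_lJm(k-l).$$
Write $m(k)=CA^kx-y_r$ and $s=(x,y_r,0)$. Then $Jm(k)=\mathsf C\mathsf A_0^ks$. Variation of constants gives the first identity below, and the definition gives the second:
$$\omega_m(k)=\mathsf C\mathsf A^ks,\qquad \omega_{\Delta m}(k)=\Delta\omega_m(k)+T_{k+1}Jm(0).\tag{17}$$

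The next lemma is the source of the periodicity conditions.

**Lemma 7.** *Let $V,\nu,\Phi$ be as in Lemma 6. Let $V'\subseteq V$ be a family on which $\Phi$ is not identically zero, and suppose $\nu(\omega_m(k))\to0$ for all $m\in V'$. Then there is $f$ such that $fV'$ is nonzero and phase-periodic.*

*Proof.* Work in $W_V/\ker\nu$. There the maps $T_l$ tend to zero by (14) and satisfy a linear recurrence, so they decay exponentially. Also, $m(-l)$ grows at most polynomially as $l\to\infty$.

Hence $Jm(k)-\sum_{l\ge1}T_lJm(k-l)$ is well defined and differs from $\omega_m(k)$ by a term that tends to zero. So it tends to zero itself. It is a linear function of $z^km$, and all eigenvalues of $z$ on $V'$ have modulus at least one. It therefore vanishes identically, which gives
$$Jm(0)=\sum_{l\ge1}T_lJm(-l).\tag{18}$$

Define a seminorm on $V'$ by
$$\Psi(m)=\sum_{l\ge1}\sum_{j=0}^{l-1}\nu\big(T_lJm(-j)\big).$$
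The inner sums telescope under the shift, so (14) and (18) give
$$\Psi(m)-\Psi(z^{-1}m)=\sum_l\nu(T_lJm(0))-\sum_l\nu(T_lJm(-l))\le\Phi(m)-\Phi(m)=0.\tag{19}$$

Thus $z$ induces a contraction on $V'/\ker\Psi$ whose eigenvalues have modulus at least one. It must be diagonalizable with eigenvalues of modulus one. The closure $G$ of its positive powers is then a compact abelian group. Its elements are contractions and are closed under inversion, so they are isometries.

Equality therefore holds in (19), and $\sum_l\nu(T_lJm(0))=\Phi(m)$. Consequently
$$\Psi=\Phi+\Psi',$$
where $\Psi'$ is the seminorm formed by the terms with $j\ge1$. Both $\Phi$ and $\Psi'$ descend to $V'/\ker\Psi$.

The group $G$ has finitely many components, and its identity component is a torus. So there are $q\ge1$ and a linear map $H$ with $z^q=e^H$ and $e^{tH}\in G$ for all real $t$. Let $\Phi(m)=0$. By invariance of $\Psi$ and the triangle inequality for $\Psi'$,
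$$\Phi(e^{tH}m)+\Phi(e^{-tH}m)\le2\Psi'(m)-\Psi'(e^{tH}m+e^{-tH}m)=O(t^2).$$
The left side equals $2|t|\Phi(Hm)+O(t^2)$, so $\Phi(Hm)=0$. Thus $\ker\Phi$ is invariant under $H$, and hence under $z^q$.

Take a left eigenvector of $z^q$ on the nonzero space $V'/\ker\Phi$, with eigenvalue $\mu$. Then $|\mu|=1$. Since $m(0)=0$ implies $\Phi(m)=0$, this eigenvector has the form $m\mapsto fm(0)$. Applying it to $z^km$ gives $fm(k+q)=\mu fm(k)$. ∎

*Proof of Theorem 2.* The first assertion is Lemma 4.

**1. Necessity in (c).** For $m\in\mathcal M$, (12) and (17) show that $\omega_m$ is a difference of node signals in a delay-free network with $y_r=0$. By internal stability, it tends to zero. Lemmas 6 and 7, with $V'=V$, give (C3).

**2. Necessity in (a).** Let $V\subseteq\mathcal M_{\mathscr Y}$ be a nonzero family, and take $\nu,\Phi$ from Lemma 6. For $m\in V$, start a single root in the state $s$ of (17). Its signal satisfies
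$$w(k)=\omega_m(k)+\tfrac12\sum_{l=1}^kT_lw(k-l),$$
so it stays in $W_V$. Taking increments gives
$$\Delta\omega_m(k)=\Delta w(k)-\tfrac12\sum_{l=1}^kT_l\,\Delta w(k-l)-\tfrac12T_{k+1}w(0).$$
Now $\Delta w\to0$, and the $T_l$ are summable on $W_V/\ker\nu$. Hence $\nu(\Delta\omega_m(k))\to0$, and (17) gives $\nu(\omega_{\Delta m}(k))\to0$.

If $\Phi$ is not identically zero on $\Delta V$, Lemma 7 with $V'=\Delta V$ supplies the required $f$. Otherwise take any nonzero functional on $V/\ker\Phi$. It has the form $m\mapsto fm(0)$, with $fV\neq0$ and $f\Delta V=0$. This proves (C1).

**3. Necessity in (b).** Now all node signals converge in $W$. By (12), $T_k$ converges to a limit $T_\infty$. The convergence is exponential because $T_k$ satisfies a linear recurrence. We show that $T_\infty Jm(0)=0$ for $m\in\mathcal M$.

Let $w$ be a node signal with $y_r=0$. Add an isolated root at rest and use it as $i'$ in (12). It follows that $\sum_{t<k}T_{k-t}w(\tau(t))$ converges for every reading map $\tau$. The sum $\sum_{t<k}(T_{k-t}-T_\infty)w(\tau(t))$ also converges, since its kernel is summable and $w(\tau(t))$ converges. Hence $\sum_tT_\infty w(\tau(t))$ converges for every $\tau$.

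If $T_\infty w(t)\neq0$ for infinitely many $t$, a reading map that holds each of these values long enough would violate the Cauchy criterion. So $T_\infty w(t)=0$ for all large $t$.

Apply this to (11) without delays, where
$$w(t)=\mathsf C\big(\mathsf A+\tfrac N{N+1}\mathsf{BC}\big)^ts,\qquad s=(x,0,0),\quad x\in X_+.$$
A linear recurrence sequence of order $n_s=\dim s$ that is eventually zero vanishes for all $t\ge n_s$. Letting $N\to\infty$ gives $T_\infty Jm(t)=0$ for $t\ge n_s$ and $m\in\mathcal M$. By shift invariance, this also holds for $t=0$.

For $m\in\mathcal M$, the sequence $\omega_m$ is a difference of node signals, so $\Delta\omega_m\to0$. Then (17) gives $\omega_{\Delta m}(k)\to0$. Lemmas 6 and 7, applied to any nonzero family $V'=V\subseteq\Delta\mathcal M$, give (C2).

**4. Sufficiency.** Put $\tilde e_i^j=f_je_i-\hat e_i^j$. We prove by induction on $j$ that $\tilde e^j\to0$, exponentially if the delays are bounded. Define
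$$\varepsilon_i=f_je_i-\alpha_i^j,\qquad d_i=(1-\mu_jz^{-q_j})f_je_i-b_i^j.$$
By (4), (9) and (10),
$$\vartheta\,d_i=\sum_{h<j}R_{jh}(z^{-1})\tilde e_i^h-\mathcal P_j(1)y_r+(\text{an exponentially decaying term}).$$
It follows that $d_i$ converges:

- In case (C1), the delays are bounded and $\mathcal P_j(1)y_r=0$. So the increments of $d_i$ decay exponentially.
- In case (C2), write $R_{jh}=(1-z^{-1})R'_{jh}$. Then $d_i-\sum_hR'_{jh}\tilde e_i^h$ has exponentially decaying increments, and $\tilde e_i^h\to0$.
- In case (C3), $\vartheta=1$, so $d_i\to-\mathcal P_j(1)y_r$.

For bounded delays, the convergence is exponential in all three cases. Next, (2) and (10) give
$$\varepsilon_i(k)=\mu_j(\mathcal D\varepsilon)_i(k-q_j)+d_i(k),\qquad \tilde e_i^j(k+1)=(\mathcal D\tilde e^j)_i(k)+\Delta\varepsilon_i(k).$$
Apply Lemma 1 with $\gamma=1$ to $\varepsilon-(I-\mu_j\bar D)^{-1}\lim d$. It shows that $\varepsilon$ converges, so $\Delta\varepsilon\to0$. A second application gives $\tilde e^j\to0$. The rates are exponential for bounded delays.

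Hence $\hat e_i-e_i\to0$, and Lemma 3 gives (i) and (ii).

Finally, consider case (C3) with $y_r=0$. Then $d$, $\varepsilon$, $\bar x_i$ and $\chi_i$ tend to zero. So do $u_i$, the states of the input filters, and all signals in (10). The protocol is therefore internally stable. ∎

**Remark 3.** In cases (C1) and (C2), the first line of (10) is an open-loop integrator. The protocol is then not internally stable, and it is sensitive to a bias in $u_i$. Part (c) shows that internal stability cannot be recovered when (C3) fails.

The proof of necessity in (c) uses internal stability only in delay-free networks, where the protocol of [1] has it. So, for any agent that violates (C3) and any admissible gains, that protocol fails under some bounded time-varying delays.

## 4 Examples

All agents below are taken stabilizable and detectable, with $\mathscr Y=\mathscr Y_r$. Theorem 1 applies to each of them.

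1. **The example of [1].** This agent has one output and eigenvalues $-1$ and $e^{\pm\mathbf j\pi/3}$, so $A^6=I$ and (C3) holds. The estimator can be reduced to
$$\hat e_i(k)=\xi_i(k)=(\xi_i+\bar\zeta_i-\hat\zeta_i)(k-6)+\sum_{l=1}^6CA^{l-1}Bu_i(k-l).$$
Its error satisfies $\varepsilon_i(k)=(\mathcal D\varepsilon)_i(k-6)$. By Lemmas 1 and 3, one scalar message suffices for all graphs and all delays in $\mathbb K_\infty$.

2. **Oscillators.** Let $p=1$, and let $A$ be a planar rotation through $\theta\in(0,\pi)$. If $\theta/\pi$ is rational, (C3) holds. Otherwise (C1) fails, and no protocol (3) tolerates all bounded time-varying delays.

3. **Integrator chains with position output.** The single integrator satisfies (C3). The double integrator satisfies (C2) but not (C3). Longer chains violate (C1).

4. **Bounded and unbounded delays differ.** Take a single-input triple integrator whose outputs are position and acceleration. Then $\mathcal M_{\mathscr Y}$ consists of the sequences $(c_0+c_1k+c_2k^2,\ 2c_2)$. The chain with $f_1=(0\ \ 1)$ and $f_2=(1\ \ 0)$ verifies (C1). However, $\Delta\mathcal M$ consists of the sequences $(c_0+c_1k,\ 0)$, so (C2) fails. A time-invariant protocol exists for $\mathbb K_b$, but none exists for $\mathbb K_\infty$.

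## 5 Conclusion

The agents and references that [1] handles under constant delays can also be handled under all delays in $\mathbb K_\infty$, by a scale-free linear protocol with slowly growing memory. For time-invariant protocols of the form (3), conditions (C1)–(C3) describe exactly when time-varying delays can be tolerated.

Two questions remain open. The delays constructed in Lemma 6 may reorder packets, so the necessity results do not cover channels restricted to preserve packet order. We also do not know whether a time-varying protocol of fixed dimension can replace the growing memory in Theorem 1.
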